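\documentclass[10pt,twoside]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{On the Riccati ADI iteration in one parallel round\\ and the precision it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{BerF23} it was observed that the linear systems in the ADI iteration for large-scale algebraic Riccati equations can be solved simultaneously. With inexact solves this can destroy the approximation when the shifts cluster. Here we determine what it costs to remove the sequential character of the iteration altogether. Consider a stabilizable and detectable system and any given list of $j$ shifts for which the iteration has relative error at most $\varepsilon$ in the nuclear norm. We move the shifts to a level set of their Blaschke product. If the new shifts avoid the spectrum of $A^H$, which is automatic for stable $A$, then $j$ independent inexact solves yield the error $2\varepsilon$. A solver tolerance of order $\varepsilon$ suffices if the closed-loop matrix is diagonalizable or if $\varepsilon$ comes from a spectral set bound. A tolerance of order $\varepsilon^{3/2}$ always suffices. More generally, with $kj$ solves, $k\le\log_4(16/\varepsilon)$, and a closed-loop matrix similar to a block diagonal matrix with blocks of size at most $d\le j$, the order is $\varepsilon^{1+(d-1)/(2kd)}$. The suppressed factors are a power of $j$, a logarithm and explicit condition numbers of the problem. They do not depend on the position of the shifts. Whenever $d$ divides $j$, no deterministic method which accesses $A$ only through one round of $kj$ shifted solves has a better exponent, even for Lyapunov equations.
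\end{abstract}

\section{Introduction}
We consider the algebraic Riccati equation
\begin{equation}\label{ric}
A^HX+XA+C^HC-XBB^HX=0
\end{equation}
with a large matrix $A\in\C^{n\times n}$ and with $B\in\C^{n\times m}$, $0\neq C\in\C^{p\times n}$. Throughout, $(A,B)$ is stabilizable and $(C,A)$ is detectable. Then \eqref{ric} has a unique positive semidefinite solution $X$, and the closed-loop matrix $A-BB^HX$ is stable \cite{LanR95}. The choice $B=0$ gives the Lyapunov equation.

For $p\ll n$, low-rank approximations to $X$ are commonly computed by the RADI algorithm \cite{BenBKS18} or by one of the equivalent Riccati ADI methods, see \cite{LinS15,MasOR16}. Given a list $\cS=(s_1,\ldots,s_j)$ of shifts in the open right half plane $\C_+$, these methods produce an iterate $X_\cS$ by solving $j$ shifted linear systems. The solves dominate the cost, and each of them needs the result of the previous one.

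Our starting point is the work of Bertram and Fa{\ss}bender \cite{BerF23}. They prove that $X_\cS$ depends only on the underlying rational Krylov subspace, and they conclude that several shifts can be added at once. Let us take this to the extreme. For distinct shifts $\Sigma=(\sigma_1,\ldots,\sigma_L)$ their construction gives
\begin{equation}\label{batch}
X_\Sigma=[W_1~\cdots~W_L]\left(\left[\frac{I_p+W_i^HBB^HW_l}{\overline{\sigma_i}+\sigma_l}\right]_{i,l=1}^L\right)^{-1}[W_1~\cdots~W_L]^H,
\qquad W_i=(A^H-\sigma_iI)^{-1}C^H,
\end{equation}
and all $W_i$ can be computed in one parallel round. How parallelization interacts with the choice of shifts is left open in \cite{BerF23}.

The difficulty is that the $W_i$ are never exact. Formula \eqref{batch} is undefined if a shift is repeated. However small the solver tolerance is, sufficiently close shifts may lead to identical computed blocks, and then the result has rank at most $p$. The same obstacle is known for partial fraction expansions \cite{CalGR95,GutS26}, for the parallel rational Arnoldi algorithm \cite{BerG17} and for parallel factored ADI \cite{ParfADI26}. The remedies in \cite{CalGR95,BerG17} keep a part of the computation sequential. The theory of inexact ADI in \cite{KueF20} concerns the sequential iteration for Lyapunov equations. This raises the question whether the accuracy of an \emph{arbitrary} Riccati ADI run can be obtained in one round, and at what price in solves and in precision.

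We will see that no additional solves are needed. Let
\begin{equation}\label{blaschke}
b(z)=\prod_{i=1}^j b_{s_i}(z),\qquad b_s(z)=\frac{z-s}{z+\overline s},
\end{equation}
and suppose that $X_\cS$ has relative error at most $\varepsilon$ in the nuclear norm. We replace the zeros of $b$ by the $kj$ solutions of
\[
b(\sigma)^k=w
\]
for a suitable number $0<w<\sqrt\varepsilon$, and then apply \eqref{batch} unchanged. The basic case is $k=1$. The new shifts have to avoid the spectrum of $A^H$, which is no restriction for stable $A$. Theorem \ref{theo:main} shows that the error is at most $2\varepsilon$ under the following conditions.
\begin{center}
\begin{tabular}{l|c|c}
closed-loop matrix & independent solves & order of the tolerance\\ \hline
diagonalizable & $j$ & $\varepsilon$\\
$\varepsilon$ given by a spectral set bound & $j$ & $\varepsilon$\\
arbitrary & $j$ & $\varepsilon^{3/2-1/(2j)}$\\
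arbitrary & $kj$ & $\varepsilon^{1+(j-1)/(2kj)}$\\
block diagonalizable, block size $\le d\le j$ & $kj$ & $\varepsilon^{1+(d-1)/(2kd)}$
\end{tabular}
\end{center}
Here $k\le\log_4(16/\varepsilon)$, and the tolerance refers to the scaled forward error \eqref{tau}. We have suppressed the factor $j^{3/2}$, the square root of a logarithm, a power of a system constant $\gamma$ which equals $1$ for Lyapunov equations, and the condition number of the (block) diagonalization or the constant of the spectral set. Nothing is assumed about the separation of the given shifts.

In the first two lines, full parallelism costs neither additional solves nor a higher power of $\varepsilon$. This is so although the scaled matrix which is inverted in \eqref{batch} can have a condition number of order $\varepsilon^{-1+1/j}$. The loss in the other lines is unavoidable. Theorem \ref{theo:lower} shows that the exponents are optimal (in the last line, if $d$ divides $j$) among all deterministic one-round methods. Such methods may use any shifts, any right-hand sides and any postprocessing.

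Several ingredients have a history. Passing from the zeros of an inner function to a level set is Frostman's shift \cite{Gar07}. For a single repeated shift it amounts to the circulant perturbation of Bini \cite{Bin84}, which underlies the ParaDiag methods \cite{GanLWYZ20}. Combining several such perturbations by interpolation is studied in \cite{KreMZ22}. Trading a small perturbation for well-conditioned eigenvectors is Davies' approximate diagonalization \cite{Dav07}, for which an area argument is used in \cite{BanKMS21}. That a low-rank formula can be accurate in spite of an ill-conditioned core is known for the generalized Nystr\"om method \cite{Nak20}. To our knowledge, the guarantee for arbitrary shifts, the exponents above and the matching lower bound are new, also for Lyapunov equations.

Section \ref{sec:adi} describes the iterates as orthogonal projections. The new shifts are constructed in Section \ref{sec:shifts}. Section \ref{sec:main} contains the main result and the algorithm, and the lower bound is proved in Section \ref{sec:lower}.

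\section{Preliminaries and Auxiliary Results on the Iterates}\label{sec:adi}
We write $\Lambda(\cdot)$ for the spectrum. The Euclidean, spectral and $L^2(0,\infty)$ norms are denoted by $\|\cdot\|$, the Frobenius (Hilbert--Schmidt) norm by $\|\cdot\|_F$ and the nuclear norm by $\|\cdot\|_*$. Set
\[
T=BB^HX-A,\qquad \|x\|_X=(x^HXx)^{1/2},\qquad \nu=(\tr X)^{1/2}=\|X\|_*^{1/2}>0 .
\]
Then $\Lambda(T)\subset\C_+$ and $T^HX+XT=C^HC+XBB^HX$. Let $P$ be the positive semidefinite solution of the dual equation $AP+PA^H+BB^H-PC^HCP=0$, so that $A-PC^HC$ is stable. We fix a number
\[
\gamma\ge\bigl(1+\lambda_{\max}(XP)\bigr)^{1/2}.
\]
The right-hand side is the reciprocal of the robust stability margin of \cite{GloM89}. For $B=0$ we take $\gamma=1$.

We first recall the iterates. Let $\cS$ be a list of $j$ shifts in $\C_+\setminus\Lambda(A^H)$, with repetitions allowed. Choose an observable pair $(g,J)\in\C^{1\times j}\times\C^{j\times j}$ such that $\cS$ is the list of eigenvalues of $J$, and set $h=g\otimes I_p$, $H=J\otimes I_p$. Define $Z$, $M$ and $X_\cS$ by
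\begin{equation}\label{iterate}
A^HZ=C^Hh+ZH,\qquad MH+H^HM=Z^HBB^HZ+h^Hh,\qquad X_\cS=ZM^{-1}Z^H.
\end{equation}
By \cite[Section 4]{BerF23}, this is the Riccati ADI iterate for the initial guess $0$ whenever the block Krylov basis has full rank. We take \eqref{iterate} as the definition and need no rank assumption. For distinct shifts and diagonal $J$ it reduces to \eqref{batch}.

A \emph{Blaschke product} of degree $l\ge0$ is a product of $l$ factors $b_s$, $s\in\C_+$, and a constant of modulus one. For $l\geq1$ it is a proper map of degree $l$ from $\C_+$ onto the unit disk with $l-1$ critical points in $\C_+$. Its composition with an automorphism of the disk is again a Blaschke product of degree $l$, see \cite{GarMR18}.

Let $\cK_\cS\subset L^2(0,\infty)$ be spanned by the functions $t^ie^{-st}$, where $s\in\cS$ and $i\ge0$ is less than the multiplicity of $s$. The same symbol is used for vector-valued functions with components in this space. By observability, $\lambda\mapsto he^{-Ht}\lambda$ maps $\C^{jp}$ bijectively onto the $\C^p$-valued functions in $\cK_\cS$. The following fact is classical.

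\begin{lemma}\label{lem:dist}
Let $\psi$ be a Blaschke product with list of zeros $\cS$, let $\Lambda(F)\subset\C_+$, and let $D$ and $x$ be a matrix and a vector of compatible sizes. Then
\[
\dist(De^{-Ft}x,\cK_\cS)=\|De^{-Ft}\psi(F)x\|.
\]
\end{lemma}
\begin{proof}
Let $(U_sf)(t)=f(t)-2\re s\int_0^\infty e^{-\overline st'}f(t+t')\,dt'$. Under the Laplace transform, $U_s^*$ is multiplication by $(z-\overline s)/(z+s)$. Hence $U_sU_s^*=I$, and the kernel of $U_s$ is spanned by $e^{-st}$. The product $U$ of the $U_s$, $s\in\cS$, therefore satisfies $UU^*=I$ and has a kernel of dimension $j$. Moreover, $U_s(De^{-Ft}x)=De^{-Ft}b_s(F)x$. For $(D,F)=(g,J)$ this shows $\ker U=\cK_\cS$. Now use $\dist(f,\ker U)=\|Uf\|$.
\end{proof}

Define operators with values in $L^2((0,\infty);\C^{m+p})$ by
\begin{equation}\label{psigamma}
\Psi x=\begin{bmatrix}-B^HX\\ C\end{bmatrix}e^{-Tt}x,\qquad
\Gamma\lambda=\begin{bmatrix}B^HZ\\ h\end{bmatrix}e^{-Ht}\lambda .
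\end{equation}
Then $\Psi^*\Psi=X$ and $\Gamma^*\Gamma=M$. In particular, $M$ is positive definite. Lemma \ref{lem:dist} applied to $\Psi x$ gives, for every Blaschke product $\psi$ and every $\sigma\in\C_+$,
\begin{equation}\label{contr}
\|\psi(T)x\|_X\le\|x\|_X,\qquad
\Bigl\|\Bigl(\frac{\psi-\psi(\sigma)}{b_\sigma}\Bigr)(T)\,x\Bigr\|_X\le2\|x\|_X .
\end{equation}
The second inequality follows from the first, as for nonconstant $\psi$ the quotient is the product of $1-\overline{\psi(\sigma)}\psi$ and a Blaschke product. From $C(T+\overline\sigma I)^{-1}x=\int_0^\infty e^{-\overline\sigma t}Ce^{-Tt}x\,dt$ we also have
\begin{equation}\label{resolvent}
\|C(T+\overline\sigma I)^{-1}x\|\le(2\re\sigma)^{-1/2}\|x\|_X .
\end{equation}

The connection between Riccati ADI and the spaces $\cK_\cS$ is due to \cite{MasOR16}, and error bounds in terms of rational functions of the closed-loop matrix appear in \cite{LinS15}. We need the following version, which also covers unstable $A$. Let $\mathcal E$ be the union of all spaces $\cK_\cS$, that is, the space of decaying exponential polynomials.

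\begin{lemma}\label{lem:proj}
There is a linear map $\cG$ from the $\C^p$-valued to the $\C^{m+p}$-valued functions in $\mathcal E$ which does not depend on the shifts and satisfies
\begin{equation}\label{Gbounds}
\|\cG v\|\le\|v\|\le\gamma\|\cG v\|,\qquad \range\Gamma=\cG\cK_\cS .
\end{equation}
Moreover, $\Psi^*\Gamma=-Z$ and $0\le X_\cS\le X$. The quantity $\err_\cS(x)=(x^H(X-X_\cS)x)^{1/2}$ satisfies
\begin{equation}\label{twosided}
\err_\cS(x)=\dist(\Psi x,\cG\cK_\cS),\qquad \|b(T)x\|_X\le\err_\cS(x)\le\gamma\|b(T)x\|_X
\end{equation}
with $b$ as in \eqref{blaschke}.
\end{lemma}
\begin{proof}
For $v\in\mathcal E$ set
\[
\xi(t)=-\int_0^\infty e^{(A-PC^HC)^Ht'}C^Hv(t+t')\,dt',\qquad y=v+CP\xi,\qquad \cG v=\begin{bmatrix}B^H\xi\\ y\end{bmatrix}.
\]
Then
\begin{equation}\label{adjoint}
\dot\xi=-A^H\xi+C^Hy .
\end{equation}
Conversely, every solution $(\xi,y)$ of \eqref{adjoint} in $\mathcal E$ arises from $v=y-CP\xi$, because $\dot\xi=-(A-PC^HC)^H\xi$ has no nonzero decaying solution.

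By the dual Riccati equation, the derivative of $\xi^HP\xi$ at time $t$ is $\|B^H\xi(t)\|^2+\|y(t)\|^2-\|v(t)\|^2$. The derivative of $(e^{-Tt}x)^H\xi(t)$ is $(\Psi x)(t)^H(\cG v)(t)$. Integration gives
\[
\|v\|^2=\|\cG v\|^2+\xi(0)^HP\xi(0),\qquad \Psi^*\cG v=-\xi(0).
\]
As $\|\Psi P\Psi^*\|=\lambda_{\max}(XP)$, the inequalities in \eqref{Gbounds} follow.

By \eqref{iterate}, the pair $\xi=Ze^{-Ht}\lambda$, $y=he^{-Ht}\lambda$ solves \eqref{adjoint}. Thus $\Gamma\lambda\in\cG\cK_\cS$ and $\Psi^*\Gamma\lambda=-Z\lambda$. Counting dimensions yields $\range\Gamma=\cG\cK_\cS$. Hence $X_\cS=\Psi^*\Pi\Psi$, where $\Pi=\Gamma M^{-1}\Gamma^*$ is the orthogonal projection onto $\cG\cK_\cS$. This proves $0\le X_\cS\le X$ and the equality in \eqref{twosided}.

The lower bound in \eqref{twosided} follows from $\range\Gamma\subset\cK_\cS$ and Lemma \ref{lem:dist}. For the upper bound note that $\xi=-Xe^{-Tt}x$, $y=Ce^{-Tt}x$ solves \eqref{adjoint} by \eqref{ric}. So $\Psi x=\cG v_x$ with $v_x=C(I+PX)e^{-Tt}x$, and
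\[
\err_\cS(x)\le\dist(v_x,\cK_\cS)=\|v_{b(T)x}\|\le\gamma\|\Psi b(T)x\|. \qedhere
\]
\end{proof}
In particular, $X_\cS$ does not depend on the choice of $(g,J)$.

\section{Preliminaries and Auxiliary Results on the Shifts}\label{sec:shifts}
Let $\cS$ and $b$ be as before. Fix an integer $k\ge1$ and a number $0<\rho\le2^{-k}$, and set
\[
\beta=b^k,\qquad L=kj,\qquad r=\rho^{1/k}\le\tfrac12,\qquad \eta=\frac{\rho}{2j},\qquad \Omega=\{z\in\C_+ : |b(z)|<r\}.
\]
On $\C_+$ the function $\beta$ has at most $j-1$ nonzero critical values. The $j$ open disks of radius $\eta$ with centers $\eta,3\eta,\ldots,(2j-1)\eta$ are disjoint and lie in $\{0<|v|<\rho\}$. Hence one of them contains no critical value. Call it $\mathcal D$, and let $w$ be its center. The \emph{new shifts} $\Sigma=(\sigma_1,\ldots,\sigma_L)$ are the solutions of $\beta(\sigma)=w$, that is, the zeros of the Blaschke product
\[
\varphi=\frac{\beta-w}{1-w\beta}.
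\]
They are distinct and lie in $\C_+$. On $\mathcal D$, the map $\beta$ has $L$ univalent inverse branches $v\mapsto\sigma_i(v)$ with $\sigma_i(w)=\sigma_i$. Their images are disjoint subsets of $\Omega$.

From here on we assume $\Sigma\cap\Lambda(A^H)=\emptyset$. This always holds for stable $A$. Otherwise it excludes at most finitely many values of $\rho$. Our first observation is that the new shifts are almost as good as the given ones.

\begin{lemma}\label{lem:frostman}
For all $x\in\C^n$ we have $\err_\Sigma(x)\le\err_\cS(x)+\gamma\rho\|x\|_X$.
\end{lemma}
\begin{proof}
Let $\cG v$ with $v=he^{-Ht}\lambda\in\cK_\cS$ be the orthogonal projection of $\Psi x$ onto $\cG\cK_\cS$. By \eqref{Gbounds}, $\|v\|\le\gamma\|x\|_X$. As $b(H)=0$, we have $\varphi(H)=-wI$, and Lemma \ref{lem:dist} gives $\dist(v,\cK_\Sigma)=w\|v\|$. Since $\cG$ is a contraction, $\dist(\cG v,\cG\cK_\Sigma)\le\gamma\rho\|x\|_X$. The claim follows from \eqref{twosided}.
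\end{proof}

Next we quantify how well the new shifts are separated. Sums over $\Sigma$ will be bounded by integrals with respect to the hyperbolic area
\[
d\mu(\sigma)=\frac{dA(\sigma)}{\pi(2\re\sigma)^2},
\]
where $dA$ is Lebesgue measure. The next lemma is the hyperbolic form of P\'olya's bound for the area of a lemniscate. It is a case of a known inequality for condensers (cf.\ \cite{Geh71}), and we include the short proof.

\begin{lemma}\label{lem:area}
Let $\psi$ be a Blaschke product of degree $d\ge1$ and let $0<t\le\frac12$. Then
\[
\mu(\{|\psi|<t\})\le\frac{t^{2/d}}{1-t^{2/d}}\le\frac{4d}{3}\,t^{2/d}.
\]
In particular, $\mu(\Omega)\le4j/3$.
\end{lemma}
\begin{proof}
For $0<t<1$ let $a(t)=\mu(\{|\psi|<t\})$, and let $l(t)$ be the length of $\{|\psi|=t\}$ in the metric $|d\sigma|/(2\re\sigma)$. This metric has curvature $-4$, so the isoperimetric inequality \cite{Oss78} reads $l^2\ge4\pi^2a(1+a)$. Except at finitely many critical levels, the Cauchy--Schwarz inequality and the coarea formula give
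\[
l(t)^2\le\int_{|\psi|=t}\frac{|d\sigma|}{(2\re\sigma)^2|\psi'|}\int_{|\psi|=t}|\psi'|\,|d\sigma|=\pi a'(t)\cdot2\pi t\,d .
\]
Hence the continuous function $t^{-2/d}a(t)/(1+a(t))$ is nondecreasing. Its limit for $t\to1$ is at most $1$, which is the first inequality. The second follows from $1-4^{-1/d}\ge3/(4d)$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $f$ be a vector-valued holomorphic function on $\C_+$ and let $l\in\{1,2\}$. Then
\[
\sum_{i=1}^L\frac{\|f(\sigma_i)\|^2}{(2\re\sigma_i)^l\,|\beta'(\sigma_i)|^2}\le\frac1{\pi\eta^2}\int_\Omega\frac{\|f(\sigma)\|^2}{(2\re\sigma)^l}\,dA(\sigma).
\]
\end{lemma}
\begin{proof}
The functions $\ln\|f(\sigma_i(v))\sigma_i'(v)\|$ and $-\ln\re\sigma_i(v)$ are subharmonic on $\mathcal D$. Hence so is $\|f(\sigma_i(v))\|^2|\sigma_i'(v)|^2(2\re\sigma_i(v))^{-l}$. Its value at $w$ is the $i$th term of the sum and is at most its mean over $\mathcal D$. Substitute $\sigma=\sigma_i(v)$ and sum over $i$.
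\end{proof}

Set
\[
\omega_i(t)=\sqrt{2\re\sigma_i}\,e^{-\sigma_it},\qquad
\delta_i=2\re\sigma_i\,|\beta'(\sigma_i)|,\qquad
q_\sigma=\frac{\beta-\beta(\sigma)}{b_\sigma}.
\]
The $\omega_i$ are unit vectors and form a basis of $\cK_\Sigma$. Their Gram matrix $G$ is a Cauchy matrix scaled to unit diagonal.

\begin{lemma}\label{lem:gram}
We have
\begin{equation}\label{chi}
\|G^{-1}\|\le\chi^2:=\frac{16j^3}{3\rho^2},
\end{equation}
and for all $z\in\C_+$ and all $i$
\begin{equation}\label{koebe}
|q_{\sigma_i}(z)|\le4\delta_i\max\{1,|\beta(z)-w|/\eta\}.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:dist}, the distance from $\omega_i$ to the span of the other $\omega_l$ is $|(\varphi/b_{\sigma_i})(\sigma_i)|=\delta_i/(1-w^2)$. Hence $(G^{-1})_{ii}\le\delta_i^{-2}$. Lemma \ref{lem:mean} with $f=1$ and $l=2$ yields $\tr G^{-1}\le\mu(\Omega)/\eta^2\le\chi^2$.

The function $\theta(v)=b_{\sigma_i}(\sigma_i(w+v))$ is univalent for $|v|<\eta$, with $\theta(0)=0$ and $|\theta'(0)|=1/\delta_i$. By Koebe's growth and one-quarter theorems \cite{Dur83}, $|\theta(v)|\ge|v|/(4\delta_i)$, and the image of $\theta$ contains the open disk of radius $\eta/(4\delta_i)$ about $0$. If $z=\sigma_i(w+v)$ for some $|v|<\eta$, then $\beta(z)-w=v$ and so $|q_{\sigma_i}(z)|\le4\delta_i$. Otherwise $b_{\sigma_i}(z)$ is not in the image of $\theta$, so that $|b_{\sigma_i}(z)|\ge\eta/(4\delta_i)$.
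\end{proof}

\section{Main Result}\label{sec:main}
Now we evaluate \eqref{batch} at the new shifts with inexact blocks $\widetilde W_i=W_i+E_i$ in place of the $W_i$, and we call the result $\widetilde X$. The errors $E_i$ are arbitrary. They are measured by
\begin{equation}\label{tau}
\tau=\tau_1+\tau_2,\qquad
\tau_1^2=\frac1{\tr X}\sum_{i=1}^L2\re\sigma_i\,\|E_i\|_F^2,\qquad
\tau_2^2=\sum_{i=1}^L\|B^HE_i\|_F^2 .
\end{equation}
Remark \ref{rem:relative} relates $\tau$ to the relative errors of the solves.

In this section $h$, $H$, $Z$, $M$ and $\Gamma$ refer to $\Sigma$, with $J=\operatorname{diag}(\sigma_i)$ and $g_i=\sqrt{2\re\sigma_i}$. Thus the block columns of $Z$ are $g_iW_i$. Let $E$ have the block columns $g_iE_i$ and set $\widetilde Z=Z+E$. Let $\widetilde\Gamma=\Gamma+\Delta$ be defined by \eqref{psigamma} with $\widetilde Z$ in place of $Z$, and set $\widetilde M=\widetilde\Gamma^*\widetilde\Gamma$. Then
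\[
\widetilde X=\widetilde Z\widetilde M^{-1}\widetilde Z^H,\qquad\|E\|_F=\tau_1\nu,\qquad\|\Delta\|_F=\tau_2,\qquad M,\widetilde M\ge G\otimes I_p\ge\chi^{-2}I .
\]
So $\widetilde X$ exists and is positive semidefinite whatever the errors are.

The large number $\chi$ enters the error only at second order. The first order is governed by the matrix
\[
N=M^{-1}Z^H .
\]

\begin{lemma}\label{lem:pert}
We have $\|\widetilde X-X_\Sigma\|_*\le2\tau\nu\|N\|_F+5\chi^2\tau^2\nu^2$.
\end{lemma}
\begin{proof}
Write $\widetilde Z^H=\widetilde MN+R$, where
\[
R=E^H-(\widetilde M-M)N=E^H-\Delta^*\Gamma N-\widetilde\Gamma^*\Delta N .
\]
As $X_\Sigma=N^HMN$, expanding $\widetilde X$ gives
\[
\widetilde X-X_\Sigma=EN+(EN)^H-(\Gamma N)^*\Delta N-(\Delta N)^*\Gamma N-(\Delta N)^*\Delta N+R^H\widetilde M^{-1}R .
\]
We have $\|\Gamma N\|_F^2=\tr X_\Sigma\le\nu^2$ and therefore $\|N\|_F\le\chi\nu$. The nuclear norms of the first four terms add up to at most $2\tau\nu\|N\|_F$. The fifth term contributes at most $\chi^2\tau^2\nu^2$. Finally, $\|\widetilde M^{-1/2}\widetilde\Gamma^*\|=1$ implies
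\begin{equation}\label{Rbound}
\|\widetilde M^{-1/2}R\|_F\le\chi(\tau_1+\tau_2)\nu+\tau_2\|N\|_F\le2\chi\tau\nu ,
\end{equation}
which takes care of the last term.
\end{proof}

It remains to bound $N$. We assume that
\begin{equation}\label{assume}
\|X-X_\cS\|_*\le\varepsilon\|X\|_*,\qquad0<\varepsilon<1,\qquad0<\rho\le\min\{\sqrt\varepsilon/\gamma,\,2^{-k}\}.
\end{equation}
Applying \eqref{twosided} and Lemma \ref{lem:frostman} to the unit vectors and summing squares, we obtain
\begin{equation}\label{exacterr}
\|X^{1/2}b(T)\|_F\le\sqrt\varepsilon\,\nu,\qquad\|X-X_\Sigma\|_*\le(\sqrt\varepsilon+\gamma\rho)^2\nu^2\le4\varepsilon\nu^2 .
\end{equation}
Let an integer $d$ and a number $\kappa\ge1$ be given by any one of the following three options.
\begin{itemize}
\item[(a)] $d=j$ and $\kappa=1$. This option requires no further assumption.
\item[(b)] $1\le d\le j$ and $\kappa=\|V\|\|V^{-1}\|$, where $V\in\C^{n\times n}$ is nonsingular and each of its columns lies in a $T$-invariant subspace of dimension at most $d$. This holds if $V^{-1}TV$ is block diagonal with blocks of size at most $d$.
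\item[(c)] $d=k=1$, and $\|f(T)\|\le\kappa\max\{|f(z)| : z\in\C_+,\ |b(z)|\le\sqrt\varepsilon\}$ for all rational functions $f$ which are bounded on $\C_+$.
\end{itemize}
In each case set
\[
\alpha=\frac{d-1}{kd}.
\]

\begin{lemma}\label{lem:N}
Under these assumptions $\|N\|_F\le40\,\kappa\,j^{3/2}\sqrt{\varepsilon\ln(1/\rho)}\;\rho^{-1-\alpha}\,\nu$.
\end{lemma}
\begin{proof}
\emph{Reduction to interpolation.} Let $\ell_i(z)=\varphi(z)/((z-\sigma_i)\varphi'(\sigma_i))$. The partial fraction expansion of $1/((z+\overline{\sigma_l})\varphi(z))$ gives
\[
\frac1{z+\overline{\sigma_l}}=\sum_{i=1}^L\frac{\ell_i(z)}{\sigma_i+\overline{\sigma_l}},\qquad l=1,\ldots,L .
\]
Substituting $T$ for $z$, we see that the orthogonal projection of $Ce^{-Tt}x$ onto $\cK_\Sigma$ is $\sum_i\omega_i\hat N_ix$ with $\hat N_i=C\ell_i(T)/\sqrt{2\re\sigma_i}$. Let $\hat N$ have the block rows $\hat N_i$, and let $N_i$ be the block rows of $N$.

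By Lemma \ref{lem:proj}, $\|\Psi x+\Gamma Nx\|=\err_\Sigma(x)$. The projection of the last $p$ components of this function onto $\cK_\Sigma$ is $\sum_i\omega_i(\hat N_i+N_i)x$. Hence $\|(\hat N+N)x\|\le\chi\err_\Sigma(x)$. With \eqref{exacterr} and $\ln(1/\rho)\ge\ln2$ we find
\[
\|\hat N+N\|_F\le2\chi\sqrt\varepsilon\,\nu\le6j^{3/2}\sqrt{\varepsilon\ln(1/\rho)}\,\rho^{-1}\nu .
\]
So it suffices to prove the claim for $\hat N$ with the constant $34$.

As $(1-w^2)/(1-w\beta)=1+w\varphi$, we can write
\[
\hat N_ix=\frac{f_x(\sigma_i)}{\sqrt{2\re\sigma_i}\,\beta'(\sigma_i)},\qquad
f_x(\sigma)=C(T+\overline\sigma I)^{-1}(I+w\varphi(T))\,q_\sigma(T)x .
\]
The function $f_x$ is holomorphic on $\C_+$, since $q_\sigma(z)/(z+\overline\sigma)$ is the divided difference $(\beta(z)-\beta(\sigma))/(z-\sigma)$. By \eqref{contr} and \eqref{resolvent}, $\|f_x(\sigma)\|\le\frac32(2\re\sigma)^{-1/2}\|q_\sigma(T)x\|_X$. Using this directly, and also in Lemma \ref{lem:mean} with $l=1$, yields
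\begin{equation}\label{Nhat}
\|\hat N_ix\|\le\frac{3}{2\delta_i}\|q_{\sigma_i}(T)x\|_X,\qquad
\|\hat Nx\|^2\le\frac{9j^2}{\rho^2}\int_\Omega\|q_\sigma(T)x\|_X^2\,d\mu(\sigma).
\end{equation}

\emph{Option (c).} If $|b(z)|\le\sqrt\varepsilon$, then $|\beta(z)-w|\le2\sqrt\varepsilon$. Thus \eqref{koebe} gives $\|q_{\sigma_i}(T)\|\le16\kappa j\delta_i\sqrt\varepsilon/\rho$. The first inequality in \eqref{Nhat} now yields $\|\hat N\|_F\le24\kappa j^{3/2}\sqrt\varepsilon\,\rho^{-1}\nu$. This suffices, as $24\le34\sqrt{\ln2}$.

\emph{Options (a) and (b).} Let $\sigma\in\Omega$ and set $\zeta(x)=\rho\|x\|_X+\|b(T)x\|_X$. From
\[
q_\sigma=\frac{b-b(\sigma)}{b_\sigma}\sum_{i=0}^{k-1}b(\sigma)^{k-1-i}\,b^i,
\]
from \eqref{contr} and from $r\le\frac12$ we obtain
\begin{equation}\label{q1}
\|q_\sigma(T)x\|_X\le2\Bigl(r^{k-1}\|x\|_X+\frac{\|b(T)x\|_X}{1-r}\Bigr)\le\frac{2\zeta(x)}{r}.
\end{equation}
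In option (a) let $V=I$. We claim that in both options each column $x$ of $V$ satisfies
\begin{equation}\label{integral}
\int_\Omega\|q_\sigma(T)x\|_X^2\,d\mu(\sigma)\le32j\ln(1/\rho)\,\rho^{-2\alpha}\zeta(x)^2 .
\end{equation}
Note that $\rho^{-2\alpha}=r^{-2+2/d}$. In option (a), \eqref{integral} follows from \eqref{q1} and $\mu(\Omega)\le\frac{4j}3r^{2/j}$.

In option (b) there is a Blaschke product $\psi$ of degree $d$ with $\psi(T)x=0$, because $\Lambda(T)\subset\C_+$. Then
\[
-\psi(\sigma)\,q_\sigma(T)x=\Bigl(\frac{\psi-\psi(\sigma)}{b_\sigma}\Bigr)(T)\,\bigl(\beta(T)-\beta(\sigma)I\bigr)x ,
\]
and \eqref{contr} gives $|\psi(\sigma)|\,\|q_\sigma(T)x\|_X\le2\zeta(x)$. Together with \eqref{q1}, the integrand in \eqref{integral} is at most $4\zeta(x)^2\max\{r,|\psi(\sigma)|\}^{-2}$. By Lemma \ref{lem:area},
\begin{align*}
\int_\Omega\frac{d\mu}{\max\{r,|\psi|\}^2}
&\le4\mu(\Omega)+\int_r^{1/2}\frac2{t^3}\,\mu(\{|\psi|<t\})\,dt\\
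&\le\frac{16j}3+\frac{8d}3\,r^{-2+2/d}\ln\frac1{2r}
\le8j\ln(1/\rho)\,\rho^{-2\alpha}.
\end{align*}
The last step uses $d\le j$ and $2+\ln\frac1{2r}\le2-\ln2+\ln\frac1\rho\le3\ln\frac1\rho$. This proves \eqref{integral}.

By \eqref{exacterr} and $\rho\le\sqrt\varepsilon$, the sum of $\zeta(x)^2$ over the columns of $V$ is at most $4\varepsilon\nu^2\|V\|^2$. So \eqref{Nhat} and \eqref{integral} give
\[
\|\hat N\|_F^2\le\|V^{-1}\|^2\|\hat NV\|_F^2\le1152\,\kappa^2j^3\varepsilon\ln(1/\rho)\,\rho^{-2-2\alpha}\nu^2,
\]
and $1152<34^2$.
\end{proof}

Putting these findings together, we arrive at our main result.

\begin{theorem}\label{theo:main}
Let $(A,B)$ be stabilizable and $(C,A)$ be detectable. Let $\cS$ be any list of $j$ shifts in $\C_+\setminus\Lambda(A^H)$, and let $\varepsilon$, $k$ and $\rho$ satisfy \eqref{assume}. Assume that the $kj$ new shifts $\Sigma$ of Section \ref{sec:shifts} avoid $\Lambda(A^H)$. Let $d$ and $\kappa$ be given by one of the options (a), (b), (c), and let $\alpha=(d-1)/(kd)$. Then the matrix $\widetilde X$ obtained from $kj$ independent solves with error $\tau$ as in \eqref{tau} satisfies
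\begin{equation}\label{mainbound}
\frac{\|X-\widetilde X\|_*}{\|X\|_*}\le(\sqrt\varepsilon+\gamma\rho)^2+80\,\kappa\,j^{3/2}\,\frac{\sqrt{\varepsilon\ln(1/\rho)}}{\rho^{1+\alpha}}\,\tau+27j^3\,\frac{\tau^2}{\rho^2}.
\end{equation}
In particular, let $\rho=\sqrt\varepsilon/(4\gamma)$ and $1\le k\le\log_2(1/\rho)$. Then $\|X-\widetilde X\|_*\le2\varepsilon\|X\|_*$ holds whenever
\begin{equation}\label{tolerance}
\tau\le\frac{\varepsilon^{1+\alpha/2}}{200\,(4\gamma)^{1+\alpha}\,\kappa\,j^{3/2}\sqrt{\ln(1/\rho)}} .
\end{equation}
\end{theorem}
\begin{proof}
The bound \eqref{mainbound} follows from \eqref{exacterr}, \eqref{chi} and Lemmas \ref{lem:pert} and \ref{lem:N}. For $\rho=\sqrt\varepsilon/(4\gamma)$ and under \eqref{tolerance}, its three terms are at most $\frac{25}{16}\varepsilon$, $\frac25\varepsilon$ and $10^{-3}\varepsilon$.
\end{proof}

The resulting method is stated in Algorithm \ref{alg}. It does not use $d$ or $\kappa$. These numbers only determine which tolerance is sufficient in Step 3.

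\begin{algorithm}[ht]
\caption{Riccati ADI in one parallel round}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $B$, $C$, shifts $\cS$ with error bound $\varepsilon$, the bound $\gamma$, an integer $1\le k\le\log_2(4\gamma/\sqrt\varepsilon)$.
\Ensure approximate solution $\widetilde X$ of \eqref{ric} in factored form.
\State Set $\rho=\sqrt\varepsilon/(4\gamma)$ and $\eta=\rho/(2j)$. Choose $w\in\{\eta,3\eta,\ldots,(2j-1)\eta\}$ at distance at least $\eta$ from the critical values of $b^k$ on $\C_+$.
\State Compute the solutions $\sigma_1,\ldots,\sigma_{kj}$ of $b(\sigma)^k=w$.
\State Solve $(A^H-\sigma_iI)\widetilde W_i\approx C^H$ for $i=1,\ldots,kj$. \Comment{in parallel}
\State Form the factors of $\widetilde X$ as in \eqref{batch}.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:relative}
Let $A$ be stable and let $W(\sigma)=(A^H-\sigma I)^{-1}C^H$. If $\|E_i\|_F\le u\|W_i\|_F$ for all $i$, then $\tau\le\Theta\sqrt{kj}\,u$ with
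\[
\Theta=\sup_{\sigma\in\C_+}\frac{\sqrt{2\re\sigma}\,\|W(\sigma)\|_F}{\nu}+\|B\|\sup_{\sigma\in\C_+}\|W(\sigma)\|_F<\infty .
\]
This constant does not depend on the shifts. For Lyapunov equations, \eqref{resolvent} gives $\Theta\le1$.
\end{remark}

\begin{remark}
For $k=\lfloor\log_2(1/\rho)\rfloor$ we have $\rho^{-\alpha}\le4$. Hence, with logarithmically many solves per given shift, $\tau\le\varepsilon/(3200\,\gamma j^{3/2}\sqrt{\ln(1/\rho)})$ suffices for every closed-loop matrix.
\end{remark}

\subsection{Shifts with an a priori error bound}
Shifts are often chosen to make $|b|$ small on a compact set $\mathcal W\subset\C_+$ for which $\|f(T)\|\le\kappa\max_{\mathcal W}|f|$ holds for all rational $f$ bounded on $\C_+$. If $\mathcal W$ contains the numerical range of $T$, one may take $\kappa=1+\sqrt2$ \cite{CroP17}. By \eqref{twosided}, the sequential iteration then has the error bound
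\[
\varepsilon=\bigl(\gamma\kappa\max_{\mathcal W}|b|\bigr)^2 .
\]
Suppose that $0<\varepsilon<1$. As $|b|\le\sqrt\varepsilon$ on $\mathcal W$, option (c) applies. So every error bound of this type, including the one for Zolotarev's optimal shifts, is attained up to a factor $2$ by $j$ independent solves with a tolerance of order $\varepsilon$. The eigenvectors of $T$ play no role here, and $\rho=\frac\kappa4\max_{\mathcal W}|b|$ can be computed without knowing $\gamma$.

\subsection{Computation of the new shifts}
Steps 1 and 2 do not involve $A$. Let $g_i=\sqrt{2\re s_i}$, and let $J$ be the upper triangular matrix with diagonal $s_1,\ldots,s_j$ and $J+J^H=g^Hg$. Then $b(z)=1-g(zI+J^H)^{-1}g^H$. For $|v|<1$, the solutions of $b(\sigma)=v$ are therefore the eigenvalues of
\[
J+\frac{v}{1-v}\,g^Hg\in\C^{j\times j},
\]
and in Step 2 the number $v$ runs through the $k$th roots of $w$. As $w$ is real, $\Sigma$ is closed under conjugation if $\cS$ is. For real data one solve per conjugate pair is then enough. Real shifts may, however, turn into complex pairs.

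\subsection{Multiple use of the same shift}
Let $\cS$ consist of one shift $s$ repeated $j$ times, and let $k=1$. The new shifts are $(s+\overline sv_i)/(1-v_i)$, where the $v_i$ are the $j$th roots of $w$. Up to a unitary diagonal similarity, $G$ is a multiple of the circulant matrix $[1/(1-\overline{v_i}v_l)]$. Its condition number is $w^{-2+2/j}>\varepsilon^{-1+1/j}$. Thus the accuracy in Theorem \ref{theo:main} does not come from a well-conditioned Cauchy matrix.

\subsection{Errors in the small matrix}
Suppose that, in addition, $\widetilde M$ is replaced by $\widetilde M+K$ with $K=K^H$ and $\chi^2\|K\|\le\frac12$. Let $\widetilde N=\widetilde M^{-1}\widetilde Z^H=N+\widetilde M^{-1}R$. Then $\widetilde X$ changes by $-\widetilde N^H(K-K(\widetilde M+K)^{-1}K)\widetilde N$. By \eqref{Rbound}, the nuclear norm of this change is at most
\[
2\|K\|\,(\|N\|_F+2\chi^2\tau\nu)^2 .
\]
Let $d=1$ and let \eqref{tolerance} hold. Then a sufficiently small multiple of $\varepsilon/(\gamma^2\kappa^2j^3\ln(1/\rho))$ is an admissible size for $\|K\|$ if one accepts the total error $3\varepsilon$. So in this case the small matrix, too, is only needed to an accuracy of order $\varepsilon$.

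\section{Optimality of the Exponent}\label{sec:lower}
In this section we show that the exponent $1+\alpha/2$ in \eqref{tolerance} is caused neither by our shifts nor by formula \eqref{batch}. It suffices to consider $B=0$ and $p=1$.

A \emph{one-round method with $L$ solves} is a deterministic procedure of the following kind. It is given $C$, $\cS$, $\varepsilon$ and a tolerance $u$, but not $A$. It chooses numbers $\sigma_1,\ldots,\sigma_L\in\C$ and vectors $v_1,\ldots,v_L\in\C^n$. For each $i$ it receives an approximation to $(A^H-\sigma_iI)^{-1}v_i$ with relative error at most $u$, or the message that $A^H-\sigma_iI$ is singular. From these data it computes an $n\times n$ matrix in any way. Algorithm \ref{alg} is such a method.

\begin{theorem}\label{theo:lower}
Let $j,k,d$ be positive integers such that $d$ divides $j$. Let $L=kj$, $\alpha=(d-1)/(kd)$ and $n\ge2L+d+2$. Let $\cS$ consist of the numbers $2,3,\ldots,j/d+1$, each repeated $d$ times. There is a constant $c_0>0$, depending only on $j$ and $k$, with the following property. Let $0<\varepsilon<1$, $0<u\le\sqrt\varepsilon$ and $0\ne C\in\C^{1\times n}$. For every one-round method with $L$ solves there are a matrix $A$ with $A+A^H\le-I$ and admissible results of the solves such that, for $B=0$,
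\begin{itemize}
\item $\|X-X_\cS\|_*\le\varepsilon\|X\|_*$, and option (b) holds with this $d$ and with $\kappa\le3$,
\item the output $\widetilde X$ of the method satisfies
\[
\|X-\widetilde X\|_*\ge c_0\,\varepsilon\Bigl(\frac{u}{\varepsilon^{1+\alpha/2}}\Bigr)^{1/(1+\alpha)}\|X\|_* .
\]
\end{itemize}
\end{theorem}
\begin{proof}
We construct two matrices $A_\pm$ which the method cannot distinguish. All constants, including those in $O(\cdot)$, depend only on $j$ and $k$. We first choose $c_1\in(0,1]$ and then $c_2>0$ sufficiently small. Let $\sigma_i$ and $v_i$ be the choices of the method. The open disks of radius $\frac12$ about the $j/d$ distinct shifts in $\cS$ are disjoint. Hence one of them contains $\sigma_i$ for at most $kd$ indices $i$. Let $s$ be its center and set
\[
r=(u/\sqrt\varepsilon)^{1/(kd+d-1)}\le1 .
\]

\emph{Construction.} By the assumption on $n$, there is a subspace $\mathcal U$ of dimension $d+L+2$ which contains $C^H$ and for which all $v_i$ lie in $\operatorname{span}\{C^H\}+\mathcal U^\perp$. Scaling $C$ does not change the relative errors under consideration. So we may choose an orthonormal basis $e_0,\ldots,e_{d+L+1}$ of $\mathcal U$ with
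\[
C^H=e_1+c_1\sqrt\varepsilon\,(e_{d+1}+\cdots+e_{d+L+1}).
\]
Define $F$ by
\[
Fe_i=-se_i+e_{i+1}\quad(1\le i<d),\qquad Fe_d=-se_d,\qquad Fe_{d+i}=-(s+i)e_{d+i}\quad(1\le i\le L+1),
\]
and let $F=-I$ on $e_0$ and on $\mathcal U^\perp$. Then $F+F^H\le-2I$ and
\[
z(\sigma):=(\sigma I-F)^{-1}C^H=\sum_{i=1}^d\frac{e_i}{(\sigma+s)^i}+c_1\sqrt\varepsilon\sum_{i=1}^{L+1}\frac{e_{d+i}}{\sigma+s+i}.
\]
Consider the rational function
\[
f(\sigma)=\frac{c_2\sqrt\varepsilon\,r^{kd}\,(\sigma-s)^{d-1}}{(\sigma+s)^d\prod_{i=1}^{L+1}(\sigma+s+i)}\prod_{i:\ |\sigma_i-s|>r/2}\Bigl(1-\frac{\sigma-s}{\sigma_i-s}\Bigr).
\]
In the last product $|\sigma_i-s|^{-1}\le2/r$ for all factors, and $|\sigma_i-s|^{-1}\le2$ for all but at most $kd$ of them. Hence the numerator of $f$ has coefficients of size $O(c_2\sqrt\varepsilon)$, and so does the partial fraction expansion of $f$. Thus $f(\sigma)=y^Hz(\sigma)$ for a vector $y\in\operatorname{span}\{e_1,\ldots,e_{d+L+1}\}$ with $\|y\|=O(c_2/c_1)$. We take $c_2$ so small that $\|y\|\le1/(2\|F\|+2)$. As $f$ decays like $\sigma^{-2}$ or faster at infinity, $y^HC^H=0$. Set
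\[
V_\pm=I\pm e_0y^H,\qquad A_\pm^H=V_\pm FV_\pm^{-1}=F\pm e_0y^H(F+I).
\]
Here $V_\pm^{-1}=V_\mp$, $\|V_\pm\|\le\frac32$ and $V_\pm C^H=C^H$. It follows that $A_\pm+A_\pm^H\le-I$. As $F$ is unitarily block diagonalizable with blocks of size at most $d$, option (b) holds with $\kappa\le\frac94$.

\emph{The sequential iteration is accurate.} The two Lyapunov equations have the solutions
\[
X_\pm=V_\pm X_0V_\pm^H,\qquad X_0=\int_0^\infty e^{Ft}C^HCe^{F^Ht}\,dt .
\]
As $X_0e_0=0$, both have the trace $\tr X_0+y^HX_0y$. This number is $O(1)$ and at least $1/(2s)$. The function $b$ has real coefficients and a $d$-fold zero at $s$, so $b(-F)e_1=0$. By \eqref{twosided} with $\gamma=1$, the error of the sequential iterate has the nuclear norm
\[
\int_0^\infty\|V_\pm e^{Ft}b(-F)C^H\|^2dt=O(c_1^2\varepsilon).
\]
This is at most $\varepsilon\|X_\pm\|_*$ for small $c_1$.

\emph{The solves can be answered identically.} The matrices $A_\pm^H$ have the same eigenvalues. Suppose that $\sigma_i$ is not one of them, and write $v_i=a_iC^H+v_i'$ with $v_i'\perp\mathcal U$. Then
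\[
(\sigma_iI-A_\pm^H)^{-1}v_i=a_iz(\sigma_i)+\frac{v_i'}{\sigma_i+1}\pm a_if(\sigma_i)e_0
\]
is a sum of three orthogonal terms. We answer by omitting the last one. The relative error is at most $|f(\sigma_i)|/\|z(\sigma_i)\|$. If $|\sigma_i-s|>r/2$, then $f(\sigma_i)=0$. Otherwise $\|z(\sigma_i)\|\ge1/(2s+1)$ and
\[
|f(\sigma_i)|\le2^Lc_2\sqrt\varepsilon\,r^{kd+d-1}=2^Lc_2u .
\]
For small $c_2$ the answers are thus admissible for both matrices, and the method returns the same $\widetilde X$.

\emph{The solutions differ.} The function $f$ is the Laplace transform of $y^He^{Ft}C^H$, and $e_d^He^{Ft}C^H=t^{d-1}e^{-st}/(d-1)!$. Therefore
\[
|e_0^H(X_+-X_-)e_d|=2|y^HX_0e_d|=\frac{2|f^{(d-1)}(s)|}{(d-1)!}=\frac{2c_2\sqrt\varepsilon\,r^{kd}}{(2s)^d\prod_{i=1}^{L+1}(2s+i)} .
\]
For one of the two signs, $\|X_\pm-\widetilde X\|_*$ is at least half of this number. The claim follows from $\|X_\pm\|_*=O(1)$ and
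\[
\sqrt\varepsilon\,r^{kd}=\sqrt\varepsilon\,(u/\sqrt\varepsilon)^{1/(1+\alpha)}=\varepsilon\,(u/\varepsilon^{1+\alpha/2})^{1/(1+\alpha)} . \qedhere
\]
\end{proof}

Fix $j$, $k$ and a divisor $d$ of $j$, and let $\varepsilon\to0$. By Theorem \ref{theo:lower}, a one-round method which guarantees the error $O(\varepsilon)$ on this class of problems needs $u=O(\varepsilon^{1+\alpha/2})$. By Theorem \ref{theo:main} and Remark \ref{rem:relative}, Algorithm \ref{alg} succeeds on the same class if $u$ is a small multiple of $\varepsilon^{1+\alpha/2}/\sqrt{\ln(1/\varepsilon)}$. So the exponent is exactly
\[
1+\frac{d-1}{2kd}.
\]
The case $d=j$ settles the problem without any assumption on the closed-loop matrix.

\begin{remark}
The matrices $A_\pm$ and their resolvents at the shifts $\cS$ are bounded in terms of $j$ and $k$. Relative errors $u$ in the $j$ solves of the sequential ADI recurrence therefore change its result only by $O(u)$, and a tolerance of order $\varepsilon$ suffices there. Hence, for $d\ge2$, no fixed number of parallel solves per shift matches the sequential iteration at equal precision.
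\end{remark}

\section{Concluding Remarks}
We have shown that the accuracy of any given Riccati ADI run can be reproduced, up to a factor $2$ in the nuclear norm, by the same number of independent inexact solves. For this the shifts are moved to a level set of their Blaschke product which avoids the spectrum of $A^H$. The required tolerance is essentially proportional to the target accuracy if the closed-loop matrix has a well-conditioned eigenvector basis or if the target comes from a spectral set bound. In general, asymptotically at most one and a half times as many digits are needed, and additional solves reduce this excess. For block sizes dividing $j$, no deterministic one-round method has a better exponent.

Some questions remain. The powers of $j$ and the numerical constants have not been optimized. The list $\cS$ must be known in advance, so our results do not say how many rounds are needed to find good shifts adaptively. We have treated errors in the solves and in the small matrix, but we have given neither a full floating point analysis nor numerical experiments.

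\end{document}
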